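# Compatible Input Laws for DDIM: A Sharp First-Order Bound Without Smoothness

Claude

*Autonomous unpublished manuscript*

## Abstract

A numerical transport map samples its target exactly when it receives a compatible input law. We determine how far this law can be from the usual Gaussian-noised input for DDIM with exact denoisers, stopped at a positive noise level. For every target with a finite second moment, the two inputs admit a coupling with mean squared distance at most $\frac32h^2\mathsf I$, in units of the initial noise variance. Here $1+h$ is the largest ratio of successive noise standard deviations, and $\mathsf I$ is the mutual information between the signal and its least noisy version. The bound requires no smoothness, log-concavity, or support condition and has no explicit dependence on dimension. Binary product targets show that the resulting first-order rate is optimal among schedules with $h\le1$. For geometric schedules with $h\le1$, we also bound the relative entropy of a transition that supplies the compatible law. This gives deterministic DDIM a KL guarantee of the order known for stochastic sampling, even with far fewer steps than coordinates. For a posterior target and a frozen prior denoiser, the displacement bound acquires one further term, a sum of conditional mutual informations.

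## 1 Introduction

Diffusion samplers replace a probability flow by finitely many denoiser evaluations (Song et al., 2021a; 2021b). Convergence theory usually fixes the input and measures the error in the output. Without smoothness, the total-variation guarantees for deterministic samplers become informative once the number of steps exceeds the ambient or intrinsic dimension (Li et al., 2024; Liang et al., 2025). Image samplers use tens of steps on hundreds of thousands of coordinates.

Posterior Transport Matching (PTM; Anonymous, 2026) instead fixes the output. It asks for the *compatible input law*, which the numerical map sends exactly to the target, and for a *rematching* transition that supplies this law. The cost of compatibility is left open. PTM assumes that a finite-entropy transition exists, and its accuracy bound assumes bounded curvature of an unknown potential. For a rough target in high dimension, the compatible input could conceivably bear little resemblance to the noisy signals on which the denoiser was trained.

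We show that it stays close for DDIM, which is the composition of the frozen-mean characteristics in Equation (8) of PTM. Throughout, denoisers are exact, the target has a finite second moment, and sampling stops at positive variance. Write $n$ for the dimension, $K$ for the number of steps, and $L$ for the logarithm of the ratio of initial to final variance. For a geometric schedule with $K\ge L\ge\log4$, our contributions are:

- **First-order displacement.** The compatible input is within normalized $L^2$ distance $O(L\sqrt{\mathsf I}/K)$ of the usual input. The coupling is explicit: DDIM and the exact flow send the two inputs to the same output. No schedule with $h\le1$ improves the worst-case order.
- **Rematching energy.** If the initial variance is at least the signal power per coordinate, a compatible transition has relative entropy $O(nL^2/K)$ with respect to Gaussian rematching. Up to the usual initialization term, this also bounds the KL divergence from the target at the final noise level to the output of ordinary DDIM.
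- **Frozen priors.** For observations carrying finite information, one inequality separates the displacement due to finite steps from the displacement due to using the prior denoiser for the posterior.

The proof adapts the energy method for implicit Euler schemes (Rulla, 1996; Nochetto et al., 2000). Here the convex potential changes with the noise level, and no bound on its rate of change is assumed. The new ingredient is an inequality between conditional laws at two noise levels, which replaces such a bound by the I–MMSE identity (Guo et al., 2005). Appendix E discusses related work.

## 2 Background and Motivation: Compatible Input Laws

Let $Z\sim\pi$ on $\mathbb R^n$ with $M=\mathbb E\|Z\|^2<\infty$. The target $\pi$ may be a prior or a posterior. Let $\xi\sim\gamma=\mathcal N(0,\mathrm{Id})$ be independent of $Z$. We measure a state at variance $\tau$ in units of $\sqrt\tau$:

$$\beta=\tau^{-1/2},\qquad U_\beta=\beta Z+\xi,\qquad q_\beta=\mathrm{Law}(U_\beta). \tag{1}$$

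Write $m_\beta(u)=\mathbb E[Z\mid U_\beta=u]$, and write $m^\mu_\beta$ for the same denoiser under another signal law $\mu$. Set

$$\mathsf I(\beta)=I(Z;U_\beta),\qquad \mathsf e(\beta)=\mathbb E\|Z-m_\beta(U_\beta)\|^2.$$

Fix variances $\tau_0>\dots>\tau_K>0$, and put

$$\beta_k=\tau_k^{-1/2},\quad h_k=\frac{\beta_{k+1}}{\beta_k}-1,\quad h=\max_kh_k,\quad L=\log\frac{\tau_0}{\tau_K},\quad \mathsf I_k=\mathsf I(\beta_k).$$

A schedule is *geometric* if all $h_k$ are equal. A geometric schedule with $K\ge L$ has $h=e^{L/(2K)}-1\le L/K\le1$.

**Exact and numerical transport.** In these coordinates, the probability flow is $\mathrm du/\mathrm d\beta=m_\beta(u)$. Its solution map $F$ from $\beta_0$ to $\beta_K$ is a diffeomorphism with $F_\#q_{\beta_0}=q_{\beta_K}$ (Appendix A). DDIM holds the denoiser output fixed over each step. We allow step $k$ to use the denoiser of a model law $\mu_k$:

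$$S_k(u)=u+(\beta_{k+1}-\beta_k)\,m^{\mu_k}_{\beta_k}(u),\qquad \Psi=S_{K-1}\circ\dots\circ S_0. \tag{2}$$

The *matched* case is $\mu_k=\pi$. In an inverse problem, $\mu_k$ may be the frozen prior or a posterior with a tempered likelihood.

**The map determines its input law.** Each $S_k$ is a diffeomorphism. Hence exactly one input law produces $q_{\beta_K}$:

$$q^\Psi=(\Psi^{-1})_\#q_{\beta_K}=T_\#q_{\beta_0},\qquad T=\Psi^{-1}\circ F. \tag{3}$$

Gaussian rematching sends a clean point $z$ to $\mathsf K_0(z,\cdot)=\mathcal N(\beta_0z,\mathrm{Id})$ and supplies $q_{\beta_0}$. The transition

$$\mathsf K(z,\cdot)=\mathrm{Law}\big(T(\beta_0z+\xi)\big) \tag{4}$$

supplies $q^\Psi$. We compare these two transitions in distance and in relative entropy.

## 3 The Cost of Compatibility

### 3.1 Displacement of the Input

Let $\rho^\mu_\beta(\cdot\mid u)$ be the conditional law of the signal under the model $\mu$, with the superscript omitted for $\mu=\pi$. The conditioning error at step $k$ is

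$$\kappa_k=\mathbb E\,\mathrm{KL}\big(\rho_{\beta_k}(\cdot\mid U_{\beta_k})\,\big\|\,\rho^{\mu_k}_{\beta_k}(\cdot\mid U_{\beta_k})\big).$$

It vanishes in the matched case, and the entropy chain rule gives $\kappa_k\le\mathrm{KL}(\pi\|\mu_k)$.

**Theorem 1 (First-order displacement).** *Let $\pi$ have a finite second moment, and suppose $\mathrm{KL}(\pi\|\mu_k)<\infty$ for all $k$. For every schedule and $U\sim q_{\beta_0}$,*

$$W_2^2(q^\Psi,q_{\beta_0})\le\mathbb E\|T(U)-U\|^2\le\underbrace{\tfrac32h^2\,\mathsf I_K}_{\text{finite steps}}+\underbrace{2\sum_{k=0}^{K-1}h_k\kappa_k}_{\text{conditioning}}. \tag{5}$$

The Gaussian capacity bound gives $\mathsf I_K\le\frac n2\log(1+M/(n\tau_K))$. If $M\le n\tau_0$, this is at most $n(L+1)/2$. A matched geometric schedule with $K\ge L$ then satisfies

$$\Big(\tfrac1n\mathbb E\|T(U)-U\|^2\Big)^{1/2}\le\frac{L\sqrt{L+1}}{K}. \tag{6}$$

The number of steps needed for a given displacement per coordinate is thus independent of dimension. For a discrete target, $\mathsf I_K$ is also bounded by its Shannon entropy.

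Theorem 1 is equally a statement about inversion. For $V\sim q_{\beta_K}$, the middle term of (5) equals $\mathbb E\|\Psi^{-1}(V)-F^{-1}(V)\|^2$. In the matched case, exact DDIM inversion therefore recovers the probability-flow latent to first order.

**Why smoothness is unnecessary.** An inverse DDIM step is a proximal step for a log-partition function. The mean of any law on clean signals is an approximate subgradient of this function, with error given by a relative entropy. We choose the conditional law along the exact trajectory at a nearby noise level. Its expected error is a second-order remainder of $\mathsf I$, and monotonicity of $\mathsf e$ makes these remainders summable. Appendix B gives the proof.

### 3.2 Rematching Energy

A small displacement can still compress volume severely. The objective in PTM's entropy projection accounts for both effects:

$$\mathcal E(\mathsf K)=\mathbb E\,\mathrm{KL}\big(\mathsf K(Z,\cdot)\,\|\,\mathsf K_0(Z,\cdot)\big).$$

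**Theorem 2 (Rematching energy and output KL).** *Let $\pi$ have a finite second moment. Use matched denoisers and a geometric schedule with $h\le1$, and set*

$$B=12h\,\mathsf I_K+nh(Kh+1).$$

*Then the transition (4) satisfies $\Psi_\#(\pi\mathsf K)=q_{\beta_K}$, and*

$$\mathcal E(\mathsf K)\le B,\qquad \mathrm{KL}(q_{\beta_K}\|\Psi_\#\gamma)=\mathrm{KL}(q^\Psi\|\gamma)\le B+\frac M{\tau_0}. \tag{7}$$

*If $K\ge L$ and $M\le n\tau_0$, then $B\le7nL(L+1)/K$.*

Finite-entropy feasibility therefore holds for these maps and every such target at the final noise level. The second inequality concerns ordinary DDIM started from Gaussian noise. It has the same order in $n$ and $K$ as the bound of Benton et al. (2024) for the stochastic sampler. In particular, DDIM is a normalizing flow of depth $K$ whose excess log-loss per coordinate is at most $7L(L+1)/K+M/(n\tau_0)$ under the last conditions of the theorem.

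The difficulty is that the Jacobians are evaluated along numerical trajectories, whose laws differ from $q_\beta$. The proof of Theorem 1 leaves a nonnegative term that controls the conditional laws at precisely these points. Appendix C uses that term to bound the volume change.

### 3.3 Inverse Problems with a Frozen Denoiser

**Corollary 1 (Frozen prior map).** *Let $Z\sim p_0$ have a finite second moment, and build $\Psi$ with $\mu_k=p_0$.*

*(a) Let $y$ be an observation with $I(Z;y)<\infty$, and let $\xi$ be independent of $(Z,y)$. Define $T^y$ by (3) for the posterior $\pi^y$. For every schedule,*

$$\mathbb E\|T^y(U_{\beta_0})-U_{\beta_0}\|^2\le\tfrac32h^2I(Z;U_{\beta_K}\mid y)+2\sum_kh_k\,I(Z;y\mid U_{\beta_k}). \tag{8}$$

*(b) Suppose instead that the signal is $X=Z+\sqrt{\tau_K}\xi$, observed through a positive likelihood $\ell_y(X)$. Let $\widehat\pi^y$ be the image under $\sqrt{\tau_K}\Psi$ of the input law proportional to $\ell_y(\sqrt{\tau_K}\Psi(u))\,\gamma(\mathrm du)$. For a geometric schedule with $h\le1$,*

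$$\mathbb E_y\,\mathrm{KL}\big(\mathrm{Law}(X\mid y)\,\|\,\widehat\pi^y\big)\le B+M/\tau_0, \tag{9}$$

*where $B$ and $M$ are computed for $p_0$.*

The two parts address the two obstacles identified by PTM. Part (a) bounds the effect of replacing the conditioned denoiser by a scalar-noise prior denoiser. Part (b) bounds the effect of omitting volume correction, since its input law involves no determinant. Neither part asserts that the input law can be sampled efficiently.

## 4 Controlled Targets

### 4.1 Binary Targets Attain the Rate

**Theorem 3 (Lower bound for every schedule with $h\le1$).** *There is a universal constant $c_*>0$ with the following property. For every $n$ and every schedule with $h\le1$ and $\tau_0\ge4\tau_K$, there is a $\sigma>0$ such that matched DDIM for the uniform law on $\{-\sigma,\sigma\}^n$ satisfies*

$$W_2^2(q^\Psi,q_{\beta_0})\ge c_*\,nL^2/K^2.$$

These targets have $\mathsf I_K\le n\log2$. Consider all targets on $\mathbb R^n$ with a finite second moment and this information bound. For $K\ge L\ge\log4$, Theorems 1 and 3 show that the smallest worst-case value of $W_2^2(q^\Psi,q_{\beta_0})$ over schedules with $h\le1$ is $\Theta(nL^2/K^2)$. The geometric schedule attains this order.

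### 4.2 From Input Error to Output Error

Since $F=\Psi\circ T$, a Lipschitz bound on $\Psi$ converts Theorem 1 into an output guarantee.

**Corollary 2 (Strongly log-concave targets).** *Let $\pi$ be $\alpha$-strongly log-concave, with $\alpha>0$. Its potential may be nonsmooth and may equal $+\infty$ outside a convex set. For matched denoisers, every schedule, and $U\sim q_{\beta_0}$,*

$$\mathbb E\big\|\sqrt{\tau_K}\,\Psi(U)-\sqrt{\tau_K}\,F(U)\big\|^2\le\tfrac32(\tau_K+\alpha^{-1})\,h^2\,\mathsf I_K.$$

## 5 Conclusion

For DDIM with exact matched denoisers, compatibility requires only a first-order change of input, and mutual information determines the worst-case size of that change. On geometric schedules, the rematching energy per coordinate is also at most first order, up to logarithmic factors.

These results have limits. A small input displacement need not give a small output displacement when the map expands strongly. We have not shown that the energy bound is optimal. The transition (4) uses the exact flow, so it certifies the cost of compatibility without providing a fast implementation. Finally, arbitrary learned networks and PTM's Jacobian-based conditioning need not be exact denoisers of any law and are not covered.

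**AI use statement.** This paper and its proofs were written by an AI system and have not been independently checked.

## A Conditional Laws and Transport Identities

**Log-partition functions.** For any probability measure $\mu$ and $\beta>0$, define

$$\Lambda^\mu_\beta(u)=\log\int e^{\beta\langle u,z\rangle-\beta^2\|z\|^2/2}\mu(\mathrm dz),\qquad
\rho^\mu_\beta(\mathrm dz\mid u)=e^{\beta\langle u,z\rangle-\beta^2\|z\|^2/2-\Lambda^\mu_\beta(u)}\mu(\mathrm dz). \tag{A.1}$$

The Gaussian factor justifies differentiation under the integral, giving

$$\nabla\Lambda^\mu_\beta=\beta m^\mu_\beta,\qquad \nabla^2\Lambda^\mu_\beta(u)=\beta^2\,\mathrm{Cov}\,\rho^\mu_\beta(\cdot\mid u)\succeq0. \tag{A.2}$$

The function $e^{\Lambda^\mu_\beta}$ is the density, relative to $\gamma$, of the noisy signal under $\mu$. Thus $\int e^{\Lambda^\mu_\beta}\mathrm d\gamma=1$. Moreover, $\Lambda^\mu_\beta$ lies between an affine function and $\|u\|^2/2$. It is therefore integrable under every law with a finite second moment.

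By (A.2), $S_k$ is the gradient of the smooth, strongly convex function $\|u\|^2/2+h_k\Lambda^{\mu_k}_{\beta_k}(u)$. It is consequently a diffeomorphism of $\mathbb R^n$.

**The exact flow.** Two applications of Jensen's inequality give

$$\|u-\beta m_\beta(u)\|^2\le2\log\int e^{\|u-\beta z\|^2/2}\rho_\beta(\mathrm dz\mid u)=\|u\|^2-2\Lambda_\beta(u)\le\mathbb E\|u-\beta Z\|^2.$$

The smooth field $m_\beta$ thus has linear growth, uniformly on $[\beta_0,\beta_K]$, and generates a global flow of diffeomorphisms. Differentiating $\mathbb Ef(\beta Z+\xi)$ for compactly supported smooth $f$ shows that $q_\beta$ solves the continuity equation with velocity $m_\beta$. A weakly continuous solution with an integrable, locally Lipschitz velocity is transported by its flow (Ambrosio et al., 2008, Proposition 8.1.8). Hence an exact trajectory $u_\beta$ started from $q_{\beta_0}$ has law $q_\beta$ at each level.

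**Information identities.** The function $\mathsf e$ is nonincreasing, since a noisier Gaussian observation can be simulated from a less noisy one. For signals with a finite second moment, the I–MMSE identity (Guo et al., 2005) states

$$\mathsf I(\beta)=\int_0^\beta b\,\mathsf e(b)\,\mathrm db. \tag{A.3}$$

Put $m=m_\beta(U_\beta)$ and $\nu=U_\beta-\beta m=\mathbb E[\xi\mid U_\beta]$. Since $\nu-\xi=\beta(Z-m)$,

$$\mathbb E\|m\|^2=M-\mathsf e(\beta),\qquad \mathbb E\langle\nu,m\rangle=\mathbb E\langle\nu-\xi,Z\rangle=\beta\,\mathsf e(\beta). \tag{A.4}$$

We also use the Donsker–Varadhan inequality

$$\int f\,\mathrm dP\le\mathrm{KL}(P\|Q)+\log\int e^f\mathrm dQ. \tag{A.5}$$

## B Proof of Theorem 1

### B.1 Conditional laws at two noise levels

For $0<a\le\beta$, define

$$\delta(a,\beta)=\mathsf I(\beta)-\mathsf I(a)-a(\beta-a)\,\mathsf e(\beta). \tag{B.1}$$

**Lemma B.1 (Cross-level inequality).** *Suppose $\mathrm{KL}(\pi\|\mu)<\infty$, and let $w=U_\beta-(\beta-a)m_\beta(U_\beta)$. Then*

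$$\mathbb E\,\mathrm{KL}\big(\rho_\beta(\cdot\mid U_\beta)\,\|\,\rho^\mu_a(\cdot\mid w)\big)\le\delta(a,\beta)+\mathbb E\,\mathrm{KL}\big(\rho_a(\cdot\mid U_a)\,\|\,\rho^\mu_a(\cdot\mid U_a)\big).$$

*Proof.* Write $\rho=\rho_\beta(\cdot\mid U_\beta)$, with mean $m$. By (A.1),

$$\mathrm{KL}\big(\rho\,\|\,\rho^\mu_a(\cdot\mid w)\big)=\mathrm{KL}(\rho\|\mu)-a\langle w,m\rangle+\frac{a^2}2\int\|z\|^2\rho(\mathrm dz)+\Lambda^\mu_a(w).$$

The chain rule gives $\mathbb E\,\mathrm{KL}(\rho\|\mu)=\mathsf I(\beta)+\mathrm{KL}(\pi\|\mu)$. Since $w=\nu+am$, Equation (A.4) gives $\mathbb E\langle w,m\rangle=aM+(\beta-a)\mathsf e(\beta)$. Therefore

$$\mathbb E\,\mathrm{KL}\big(\rho\,\|\,\rho^\mu_a(\cdot\mid w)\big)=\delta(a,\beta)+\mathsf I(a)+\mathrm{KL}(\pi\|\mu)-\frac{a^2M}2+\mathbb E\Lambda^\mu_a(w). \tag{B.2}$$

Use the same $Z$ and $\xi$ to define $U_a$ and $U_\beta$. Then $w=\mathbb E[U_a\mid U_\beta]$, so convexity yields

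$$\mathbb E\Lambda^\mu_a(w)\le\mathbb E\Lambda^\mu_a(U_a).$$

Subtracting the instance $\beta=a$ of (B.2) proves the lemma. □

**Lemma B.2 (Summation).** *For every schedule,*

$$\sum_{k=0}^{K-1}\frac1{\beta_k}\int_{\beta_k}^{\beta_{k+1}}\delta(\beta_k,\beta)\,\mathrm d\beta\le\tfrac34h^2\,\mathsf I_K.$$

*Proof.* By (A.3),

$$\delta(a,\beta)=\int_a^\beta(b-a)\mathsf e(b)\,\mathrm db+a\int_a^\beta\big(\mathsf e(b)-\mathsf e(\beta)\big)\,\mathrm db.$$

Set $a=\beta_k$ and $a'=\beta_{k+1}$. Changing the order of integration gives

$$\frac1a\int_a^{a'}\delta(a,\beta)\,\mathrm d\beta=\frac1a\int_a^{a'}(b-a)(a'-b)\mathsf e(b)\,\mathrm db+\int_a^{a'}(a+a'-2b)\mathsf e(b)\,\mathrm db.$$

In the first integral, $(b-a)(a'-b)/a\le h^2b/4$. Its contribution is at most $h^2(\mathsf I_{k+1}-\mathsf I_k)/4$.

In the second integral, the positive and negative parts of the weight each have mass $(a'-a)^2/4$. Since $\mathsf e$ is nonincreasing, its contribution is at most $h^2a^2(\mathsf e(a)-\mathsf e(a'))/4$. With $\beta_{-1}=0$, summation by parts and (A.3) give

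$$\sum_{k=0}^{K-1}\beta_k^2\big(\mathsf e(\beta_k)-\mathsf e(\beta_{k+1})\big)\le\sum_{k=0}^{K-1}(\beta_k^2-\beta_{k-1}^2)\,\mathsf e(\beta_k)\le2\,\mathsf I_K.$$

The two contributions sum to at most $(\frac14+\frac12)h^2\mathsf I_K$. □

### B.2 Comparing trajectories with a common output

Let $u_\beta$ be the exact trajectory from $U\sim q_{\beta_0}$. Define the numerical trajectory with the same output:

$$\widehat u_K=u_{\beta_K},\qquad \widehat u_k=S_k^{-1}(\widehat u_{k+1}).$$

Then $\widehat u_0=T(U)$. Put $\widehat\rho_k=\rho^{\mu_k}_{\beta_k}(\cdot\mid\widehat u_k)$, with mean $\widehat m_k$. For $\beta\in[\beta_k,\beta_{k+1}]$, abbreviate

$$m=m_\beta(u_\beta),\qquad \rho=\rho_\beta(\cdot\mid u_\beta),\qquad w=u_\beta-(\beta-\beta_k)m,\qquad \widetilde\rho_{k,\beta}=\rho^{\mu_k}_{\beta_k}(\cdot\mid w).$$

Interpolate the error by

$$\varepsilon_\beta=\widehat u_k+(\beta-\beta_k)\widehat m_k-u_\beta=\widehat u_k-w+(\beta-\beta_k)(\widehat m_k-m).$$

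This function is continuous across grid points. It vanishes at $\beta_K$ and equals $T(U)-U$ at $\beta_0$. Its derivative is $\widehat m_k-m$, so

$$\frac{\mathrm d}{\mathrm d\beta}\frac{\|\varepsilon_\beta\|^2}2\ge\langle\widehat u_k-w,\widehat m_k-m\rangle. \tag{B.3}$$

The logarithm of $\mathrm d\widehat\rho_k/\mathrm d\widetilde\rho_{k,\beta}$ equals $\beta_k\langle\widehat u_k-w,z\rangle$ plus a constant. Integrating it under $\widehat\rho_k$ and under $\rho$, then subtracting, gives

$$\beta_k\langle\widehat u_k-w,\widehat m_k-m\rangle=\mathrm{KL}(\widehat\rho_k\|\widetilde\rho_{k,\beta})+\mathrm{KL}(\rho\|\widehat\rho_k)-\mathrm{KL}(\rho\|\widetilde\rho_{k,\beta}). \tag{B.4}$$

All terms are finite, because $\rho$ has bounded density relative to $\pi$ and $\mathrm{KL}(\pi\|\mu_k)<\infty$.

Discard the nonnegative middle term in (B.4), substitute in (B.3), and integrate over $[\beta_0,\beta_K]$:

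$$\frac12\|T(U)-U\|^2+\sum_k\frac1{\beta_k}\int_{\beta_k}^{\beta_{k+1}}\mathrm{KL}(\widehat\rho_k\|\widetilde\rho_{k,\beta})\,\mathrm d\beta
\le\sum_k\frac1{\beta_k}\int_{\beta_k}^{\beta_{k+1}}\mathrm{KL}(\rho\|\widetilde\rho_{k,\beta})\,\mathrm d\beta.$$

The integrand on the right depends only on $u_\beta$, which has the law of $U_\beta$. Tonelli's theorem and Lemmas B.1 and B.2 yield

$$\frac12\mathbb E\|T(U)-U\|^2+\sum_k\frac1{\beta_k}\int_{\beta_k}^{\beta_{k+1}}\mathbb E\,\mathrm{KL}(\widehat\rho_k\|\widetilde\rho_{k,\beta})\,\mathrm d\beta\le\frac34h^2\,\mathsf I_K+\sum_kh_k\kappa_k. \tag{B.5}$$

The pair $(T(U),U)$ couples $q^\Psi$ and $q_{\beta_0}$. Dropping the nonnegative sum on the left proves Theorem 1. □

## C Proof of Theorem 2

In this appendix, $\mu_k=\pi$, $h_k=h\le1$, and $c=1+h$.

### C.1 An exponential moment across levels

**Lemma C.1.** *Let $0<a\le\beta$, $m=m_\beta(U_\beta)$, $w=U_\beta-(\beta-a)m$, and $\lambda=a^2h/c$. Then*

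$$\mathbb E\log\int e^{\lambda\|z-m\|^2/2}\rho_a(\mathrm dz\mid w)\le\delta(a,\beta)+\mathsf I(a)-\mathsf I(a/c)-\frac\lambda2\mathsf e(\beta)+\frac{nh^2}4.$$

*Proof.* Put $b=a/\sqrt c$, so that $b^2=a^2-\lambda$. With $\nu$ as in Appendix A, $aw-\lambda m=b(\sqrt c\,\nu+bm)$. Expanding the square gives

$$\log\int e^{\lambda\|z-m\|^2/2}\rho_a(\mathrm dz\mid w)=\frac\lambda2\|m\|^2+\Lambda_b(\sqrt c\,\nu+bm)-\Lambda_a(w). \tag{C.1}$$

The first term has expectation $\lambda(M-\mathsf e(\beta))/2$.

For the second term, let $V=\sqrt c\,\xi+bZ=\sqrt c\,U_{a/c}$. Its conditional mean given $U_\beta$ is $\sqrt c\,\nu+bm$. Jensen's inequality, (A.5), and $\int e^{\Lambda_b}\mathrm d\gamma=1$ imply

$$\begin{aligned}
\mathbb E\Lambda_b(\sqrt c\,\nu+bm)&\le\mathbb E\Lambda_b(V)\le\mathrm{KL}(\mathrm{Law}(V)\|\gamma)\\
&=\mathbb E\,\mathrm{KL}\big(\mathcal N(bZ,c\,\mathrm{Id})\,\|\,\gamma\big)-I(Z;V)\\
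&=\frac{b^2M}2+\frac n2\big(h-\log(1+h)\big)-\mathsf I(a/c).
\end{aligned}$$

For the third term, nonnegativity of (B.2) with $\mu=\pi$ gives

$$-\mathbb E\Lambda_a(w)\le\delta(a,\beta)+\mathsf I(a)-a^2M/2.$$

The multiples of $M$ cancel when these estimates are added. Finally, $h-\log(1+h)\le h^2/2$. □

### C.2 Volume change along the numerical trajectory

**Lemma C.2.** *For $U\sim q_{\beta_0}$,*

$$-\mathbb E\log\det\nabla T(U)\le9h\,\mathsf I_K+nKh^2.$$

*Proof.* Use the trajectories of Appendix B.2, and set $\widehat C_k=\beta_k^2\,\mathrm{Cov}\,\widehat\rho_k$. Fix $\beta\in[\beta_k,\beta_{k+1}]$, and take $a=\beta_k$ and $\lambda=\beta_k^2h/c$. By (A.5),

$$\frac h{2c}\operatorname{tr}\widehat C_k\le\frac\lambda2\int\|z-m\|^2\,\widehat\rho_k(\mathrm dz)\le\mathrm{KL}(\widehat\rho_k\|\widetilde\rho_{k,\beta})+\log\int e^{\lambda\|z-m\|^2/2}\,\widetilde\rho_{k,\beta}(\mathrm dz).$$

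Take expectations and apply Lemma C.1. Then average over the interval $[\beta_k,\beta_{k+1}]$, which has length $h\beta_k$, and sum over $k$. The resulting terms are bounded as follows.

1. The relative entropies contribute at most $\frac34h\mathsf I_K$, by (B.5).
2. The remainders $\delta$ contribute at most $\frac34h\mathsf I_K$, by Lemma B.2.
3. The differences $\mathsf I(\beta_k)-\mathsf I(\beta_k/c)$ telescope to at most $\mathsf I_K-c^{-2}\mathsf I_0$. Indeed, $\mathsf I(\beta_0/c)=c^{-2}\int_0^{\beta_0}b\,\mathsf e(b/c)\,\mathrm db\ge c^{-2}\mathsf I_0$.
4. The average of $\lambda\mathsf e(\beta)/2$ over step $k$ is $\frac{\beta_k}{2c}\int_{\beta_k}^{\beta_{k+1}}\mathsf e$. Since $\beta\le c\beta_k$, this is at least $(\mathsf I_{k+1}-\mathsf I_k)/(2c^2)$.

Multiplying by $2c$ gives

$$h\sum_k\mathbb E\operatorname{tr}\widehat C_k\le\big(3ch+2c-c^{-1}\big)\mathsf I_K-c^{-1}\mathsf I_0+\tfrac12cnKh^2. \tag{C.2}$$

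For the exact flow, Liouville's formula, (A.2), and (A.3) give

$$\mathbb E\log\det\nabla F(U)=\int_{\beta_0}^{\beta_K}\mathbb E\operatorname{div}m_\beta(u_\beta)\,\mathrm d\beta=\mathsf I_K-\mathsf I_0.$$

For a numerical step, $\log\det\nabla S_k(\widehat u_k)=\log\det(\mathrm{Id}+h\widehat C_k)$ lies between $0$ and $h\operatorname{tr}\widehat C_k$. All these log-determinants are therefore integrable. Differentiating $\Psi\circ T=F$, and using (C.2) and $\mathsf I_0\le\mathsf I_K$, gives

$$-\mathbb E\log\det\nabla T(U)\le h\big(3c+2+2c^{-1}\big)\mathsf I_K+\tfrac12cnKh^2.$$

For $1\le c\le2$, the expression in parentheses is at most $9$. □

### C.3 Transition and output entropy

Take $U=\beta_0Z+\xi$ and $\varepsilon=T(U)-U$. Changing variables conditionally on $Z$ gives

$$\mathcal E(\mathsf K)=\mathbb E\Big[\langle\xi,\varepsilon\rangle+\tfrac12\|\varepsilon\|^2-\log\det\nabla T(U)\Big]. \tag{C.3}$$

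By Theorem 1,

$$\mathbb E\langle\xi,\varepsilon\rangle\le\frac{nh}2+\frac{\mathbb E\|\varepsilon\|^2}{2h}\le\frac{nh}2+\frac34h\mathsf I_K,\qquad \frac12\mathbb E\|\varepsilon\|^2\le\frac34h\mathsf I_K.$$

Together with Lemma C.2, these estimates give

$$\mathcal E(\mathsf K)\le\tfrac{21}2h\,\mathsf I_K+nh\big(Kh+\tfrac12\big)\le B. \tag{C.4}$$

The unconditional change of variables gives

$$\begin{aligned}
\mathrm{KL}(q^\Psi\|\gamma)&=\mathrm{KL}(q_{\beta_0}\|\gamma)+\mathbb E\Big[\langle U,\varepsilon\rangle+\tfrac12\|\varepsilon\|^2-\log\det\nabla T(U)\Big]\\
&=\mathrm{KL}(q_{\beta_0}\|\gamma)+\mathcal E(\mathsf K)+\beta_0\,\mathbb E\langle Z,\varepsilon\rangle.
\end{aligned}$$

Convexity of relative entropy bounds the first term by $\beta_0^2M/2$. The last term is at most $\beta_0^2M/2+\frac34h\mathsf I_K$. Equation (C.4) now bounds the total by $B+M/\tau_0$. Relative entropy is invariant under the bijection $\Psi$, which proves (7).

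If $K\ge L$ and $M\le n\tau_0$, then $h\le L/K$ and $\mathsf I_K\le n(L+1)/2$. Substitution gives $B\le7nL(L+1)/K$. □

## D Lower Bound and Corollaries

### D.1 Proof of Theorem 3

**Choosing the signal scale.** Let $J=\lfloor\log_2(\beta_K/\beta_0)\rfloor$. The hypotheses imply $1\le J\le K$ and $J\ge L/3$. The grid divides the $J$ intervals $[2^j\beta_0,2^{j+1}\beta_0]$, $0\le j<J$, into at most $K+J-1\le2K$ pieces in total. One of them, say $[b,2b]$, therefore has $N\le6K/L$ pieces.

Choose $\sigma=1/b$. Replacing $(Z,\beta)$ by $(bZ,\beta/b)$ leaves the normalized states and maps unchanged. We may thus assume that $b=\sigma=1$ and $\beta_0\le1<2\le\beta_K$. First take $n=1$, so that $m_\beta(u)=\tanh(\beta u)$.

**Local errors have a common sign.** Start the exact trajectory at $u\in[1,2]$. It increases with speed at most one. Hence $u_\beta\ge1$ throughout, and $u_\beta\le4$ for $\beta\le2$. The function $g(\beta)=\tanh(\beta u_\beta)$ is increasing, with $g'\ge c_0=\operatorname{sech}^2(8)$ on $[1,2]$.

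The local errors satisfy

$$r_k=u_{\beta_{k+1}}-S_k(u_{\beta_k})=\int_{\beta_k}^{\beta_{k+1}}(\beta_{k+1}-\beta)g'(\beta)\,\mathrm d\beta\ge\frac{c_0}2\big|[\beta_k,\beta_{k+1}]\cap[1,2]\big|^2.$$

Cauchy–Schwarz gives $\sum_kr_k\ge c_0/(2N)$.

**Inversion retains a fixed fraction of each error.** Put $\varepsilon_k=\widehat u_k-u_{\beta_k}$. Then $\varepsilon_K=0$ and

$$S_k(\widehat u_k)-S_k(u_{\beta_k})=\varepsilon_{k+1}+r_k.$$

Since $S_k$ is increasing, backward induction shows that $\varepsilon_k\ge0$. On $[1,\infty)$,

$$S_k'\le1+4(\beta_{k+1}-\beta_k)\beta_ke^{-2\beta_k}\le\exp\Big(4\int_{\beta_k}^{\beta_{k+1}}se^{-s}\,\mathrm ds\Big),$$

where the second inequality uses $\beta_{k+1}\le2\beta_k$. The product of these bounds over all steps is at most $e^4$. The mean value theorem therefore gives

$$T(u)-u=\varepsilon_0\ge e^{-4}\sum_kr_k\ge\frac{c_0e^{-4}}{12}\cdot\frac LK.$$

Because $\beta_0\le1$, we have $q_{\beta_0}([1,2])\ge e^{-9/2}/3$. Integration proves $\mathbb E|T(U)-U|^2\ge c_*L^2/K^2$ for a universal $c_*>0$.

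For the product target, $T$ applies this increasing function to each coordinate. It is the gradient of a convex function and hence an optimal quadratic transport. Thus $W_2^2(q^\Psi,q_{\beta_0})$ equals $n$ times the one-dimensional mean squared displacement. □

### D.2 Proof of Corollary 1

For (a), $\mathrm{KL}(\pi^y\|p_0)$ and the second moment of $\pi^y$ are finite for almost every $y$. Apply Theorem 1 with $\pi=\pi^y$ and $\mu_k=p_0$. The averages of $\mathsf I_K$ and $\kappa_k$ over $y$ are, by definition, $I(Z;U_{\beta_K}\mid y)$ and $I(Z;y\mid U_{\beta_k})$.

For (b), let $P=\mathrm{Law}(X)$ and $\widehat P=(\sqrt{\tau_K}\Psi)_\#\gamma$. Then $\widehat\pi^y$ is the posterior under $\widehat P$. Attaching the same observation channel to $P$ and $\widehat P$ gives joint laws with relative entropy $\mathrm{KL}(P\|\widehat P)$. The chain rule, conditioning on $y$, bounds the left side of (9) by this quantity. Theorem 2 completes the proof. □

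### D.3 Proof of Corollary 2

Each $\rho_\beta(\cdot\mid u)$ is $(\alpha+\beta^2)$-strongly log-concave. By the Brascamp–Lieb inequality, its covariance is at most $(\alpha+\beta^2)^{-1}\mathrm{Id}$. Equation (A.2) and Cauchy–Schwarz give

$$\mathrm{Lip}(S_k)\le\frac{\alpha+\beta_k\beta_{k+1}}{\alpha+\beta_k^2}\le\Big(\frac{\alpha+\beta_{k+1}^2}{\alpha+\beta_k^2}\Big)^{1/2}.$$

The product telescopes, so $\tau_K\,\mathrm{Lip}(\Psi)^2\le\tau_K+\alpha^{-1}$. Apply Theorem 1 to $F(U)=\Psi(T(U))$. □

## E Related Work

**Compatible inputs and inversion.** Compatible input laws and the rematching objective come from PTM (Anonymous, 2026). We quantify them for compositions of exact denoiser steps. Hong et al. (2024) compute exact inverses of diffusion solvers by implicit steps. Theorem 1 compares the resulting DDIM latent with the latent of the continuous flow. Chewi et al. (2026) study stability of the generating flow map under changes of target, whereas our conditioning term concerns the inverse direction.

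**Convergence of diffusion samplers.** Li et al. (2024) prove that nearly $n/\epsilon$ deterministic steps suffice for total-variation error $\epsilon$. Liang et al. (2025) replace $n$ by an intrinsic dimension. Wasserstein output bounds use assumptions such as strong log-concavity or control of score regularity (Gao & Zhu, 2025; Beyler & Bach, 2025). The recent bounds in arXiv:2612.49447 admit singular and multimodal targets under structural assumptions. Theorem 1 measures error at the input and needs only a second moment. For stochastic samplers, KL bounds through denoising error and information are known (Benton et al., 2024; Reeves & Pfister, 2025; Aghapour & Bayraktar, 2026). They compare transitions with positive noise, while the transitions in Theorem 2's sampler are deterministic.

**Implicit schemes for convex gradient flows.** Rulla (1996) and Nochetto et al. (2000) obtain first-order error bounds for a fixed nonsmooth convex potential. Our comparison with a linear interpolant follows that approach, and (B.4) is the Bregman three-point identity (Chen & Teboulle, 1993). Lemma B.1 supplies the control needed when the potential changes with the noise level. Lemma C.1 extends this control to volume transport.
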